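# DIRECT EMBEDDING PATHS FOR COMPLEMENTARITY PROBLEMS: EXISTENCE FOR P-MATRICES AND STRONGLY CONVEX GRADIENTS, AND A MONOTONE COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The numerical embedding method follows a Newton homotopy path of the Minty map. We call this path direct if it makes only the sign changes forced by its endpoints. For every linear complementarity problem with a P-matrix, we prove that every open orthant contains a starting point whose path is direct. This path has at most $n$ breakpoints, at which several signs may change together, and the bound is sharp. For a uniform P-function with Lipschitz derivative, we obtain a direct path from the negative orthant in three cases: the function satisfies a Kantorovich-type inequality, it is the gradient of a strongly convex function, or the solution has at most two positive components. On the other hand, for every $m$ we construct a smooth strongly monotone problem in three variables for which every path from the negative orthant has at least $m$ sign changes.

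*Key words:* Complementarity problem, Numerical embedding method, Starting point, P-matrix, Topological degree.

## 1. Introduction

A complementarity problem can be written as a system of equations which is smooth on each orthant [5]. Zhang and Wang [14] applied the numerical embedding method to this system. For a uniform P-function they showed that a unique continuous path leads from any starting point to the solution. The path can lose smoothness where a component vanishes, and their theory says nothing about how often this happens or how it depends on the starting point.

For linear problems these paths include those of Lemke's method, the starting point playing the role of the covering vector. Murty [11] showed that a fixed covering vector can give exponentially many pivots. Pang and Chandrasekaran [12] showed that at most $n$ pivots are needed for every right-hand side if the matrix has an $n$-step vector; see [1] for an extension. However, a P-matrix has such a vector only when its transpose is a hidden Minkowski matrix [9]. Short pivot sequences exist for all P-matrices [13], but they need not come from a straight-line homotopy. This distinction matters in linear programming, where Black [2] constructed problems on which every parametric objective path from a given vertex is exponentially long.

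In this paper we study the following question: if the orthant of the starting point is prescribed, can the point be chosen so that no component of the path changes sign unnecessarily? The answer is yes for every P-matrix, right-hand side and orthant, without a nondegeneracy assumption (Theorem 3.5). For the negative orthant it is also yes for three classes of nonlinear uniform P-functions, including gradients of strongly convex functions (Theorems 3.4 and 3.6). It is no for the sum of such a gradient and a skew-symmetric linear map. There, even in dimension three, the best starting point in the negative orthant can give arbitrarily many sign changes (Theorem 4.2).

The positive results are existence theorems. The starting point is constructed from the solution, so they do not give a fast algorithm. Theorems 3.4 and 3.5 count breakpoints, not the single pivots needed to resolve a tie between several components. In Theorem 3.6 there are no ties.

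## 2. Preliminaries

Given $f:R^n_+\to R^n$, the problem NCP($f$) asks for $y$ with

$$y\ge 0,\qquad f(y)\ge 0,\qquad y^{\mathsf T}f(y)=0 .$$

Put $x_i^+=\max(x_i,0)$ and $x_i^-=\min(x_i,0)$. The Minty map and the homotopy equation of [14] are

$$F(x)=f(x^+)+x^-,\qquad F(x)+(t-1)F(x^0)=0,\quad t\in[0,1]. \tag{2.1}$$

We write $\alpha(x)=\{i\mid x_i>0\}$ and $\beta(x)=\{i\mid x_i=0\}$. Norms are Euclidean, vector inequalities are componentwise, $e_i$ is the $i$th unit vector, and $e$ is the vector of ones.

**Definition 2.1.** *The function $f$ is a uniform P-function with constant $\mu>0$ if*

$$\max_i\,(y_i-z_i)(f_i(y)-f_i(z))\ge\mu\|y-z\|^2,\qquad y,z\in R^n_+ . \tag{2.2}$$

Strongly monotone functions satisfy (2.2). So does $My+q$ when $M$ is a P-matrix, that is, when all its principal minors are positive [3].

**Theorem 2.2** ([8]; see also [7]). *If $f$ is a continuous uniform P-function, then NCP($f+c$) has exactly one solution for each $c\in R^n$.*

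In the rest of this section $f$ is such a function. Let $y,y'$ be the solutions for $c,c'$. Complementarity gives $(y_i-y_i')(f_i(y)+c_i-f_i(y')-c_i')\le0$ for all $i$, so

$$\|y-y'\|\le\|c-c'\|/\mu . \tag{2.3}$$

Taking $z=0$ in (2.2), we also get

$$y\ge0,\quad y_if_i(y)\le0\ \text{ for all } i\quad\Longrightarrow\quad \|y\|\le\|f(0)\|/\mu . \tag{2.4}$$

For $d\in R^n$ and $s\ge0$, let $y(s;d)$ solve NCP($f+sd$), and put $w(s;d)=f(y(s;d))+sd$. Both are continuous in $(s,d)$. The equation $F(x)=-sd$ has the unique solution $y(s;d)-w(s;d)$. Hence $F$ has a unique zero $x^*$, and the path defined by (2.1) is

$$x(t)=y(1-t;d)-w(1-t;d),\qquad d=-F(x^0). \tag{2.5}$$

**Definition 2.3.** *A breakpoint is a value $t\in(0,1)$ with $\beta(x(t))\ne\emptyset$. A starting point $x^0$ without zero components is direct, and so is its path, if each $x_i(t)$ has exactly one zero in $[0,1)$ when $x_i^0x_i^*<0$, and no zero there otherwise. A starting point $x^0<0$ is called a cold start.*

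We need the corresponding notion for the vector $d$.

**Definition 2.4.** *A vector $d>0$ is a direct vector for $f$ if there are thresholds $s_i\ge0$ such that*

$$y_i(s;d)>0\quad(0\le s<s_i),\qquad w_i(s;d)>0\quad(s>s_i).$$

*It is simple if its positive thresholds are pairwise distinct.*

Multiplying $d$ by $\lambda>0$ divides the thresholds by $\lambda$ and preserves both properties.

For an index set $S$, we identify $R_+^S$ with the face of $R^n_+$ on which the other components vanish. Let $f^S:R^S_+\to R^S$ consist of the components $f_i$, $i\in S$, restricted to this face. It satisfies (2.2) with the same $\mu$. If $d\ge0$, $Z=\beta(d)$ and $p$ solves NCP($f^Z$), then substitution shows that

$$y(s;d)=p\quad\text{for all large } s. \tag{2.6}$$

Here $p=0$ if $Z=\emptyset$.

**Definition 2.5.** *A set $S$ is admissible if $f^S$ has a zero $p^S$ with $p^S_i>0$ for all $i\in S$.*

This zero is unique by (2.2). The set $\alpha(x^*)$ is admissible, with zero $(x^*)^+$. By convention the empty set is admissible, $p^\emptyset=0$, and $f^\emptyset$ has a simple direct vector whose path is identically zero.

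Finally, we use the standard properties of the Brouwer degree [4]. It is invariant under homotopies having no zero on the boundary, and it vanishes if the map has no zero. If there are finitely many zeros, it is the sum of their indices. A zero at which the map is smooth with nonsingular Jacobian has index $\pm1$.

## 3. The Existence of a Direct Path

Throughout this section $f$ is a differentiable uniform P-function satisfying, as in [14],

$$\|\nabla f(y)-\nabla f(z)\|\le L\|y-z\|,\qquad y,z\in R^n_+ .$$

If $u(s)$ is the solution path of a direct vector for some $f^S$, then $u$ is Lipschitz by (2.3) and vanishes for large $s$. Therefore $s\mapsto f(u(s))\in R^n$ is Lipschitz on $[0,\infty)$. We denote a Lipschitz constant of this map by $\Lambda$.

**Lemma 3.1.** *Let $S=\alpha(x^*)$. If $f^S$ has a direct vector, then $f$ has a direct vector and a direct cold start. If the given vector is simple, the resulting path has exactly $|S|$ breakpoints, with one vanishing component at each.*

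*Proof.* Let $u(s)$ be the path of the given vector, so that $u(0)=(x^*)^+$. Extend the vector to $d\in R^n$ by putting $d_i=\Lambda+1$ for $i\notin S$. For these $i$,

$$f_i(u(s))+sd_i\ge f_i(u(0))+s\ge s .$$

Hence $y(s;d)=u(s)$, and $d$ is direct for $f$. Its thresholds are positive on $S$ and zero elsewhere.

Scale $d$ so that all thresholds are less than 1. Then $y(1;d)=0$, and $x^0=-w(1;d)$ satisfies $x^0<0$ and $F(x^0)=-d$. By (2.5), the only zero of $x_i(t)$ is $1-s_i$ if $i\in S$, while $x_i(t)<0$ on $[0,1)$ if $i\notin S$. ∎

We shall build direct vectors by induction over admissible sets. The next lemma supplies the smaller set. Its proof applies a parity argument, of the kind familiar from [6], [10] and [3, Chapter 6], to the problem in which $f(y)\ge0$ is replaced by $f(y)\le0$. Degenerate solutions of this reversed problem have index zero, which is why no nondegeneracy assumption is needed.

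**Lemma 3.2.** *Every nonempty admissible set $S$ has an admissible proper subset $U$ such that*

$$f_i(p^U)<0\qquad\text{for all } i\in S\setminus U. \tag{3.1}$$

*Proof.* Replacing $f$ by $f^S$, we may assume $S=\{1,\dots,n\}$. Define

$$\Phi(z)=f(z^+)-z^- .$$

Suppose $\Phi(z)+\tau e=0$ with $\tau\ge0$. Then $f(z^+)=z^--\tau e\le0$, so $z^+$ obeys the bound (2.4). Consequently $|z_i^-|+\tau=|f_i(z^+)|$ is bounded by a constant independent of $z$ and $\tau$. Thus all these zeros lie inside a fixed ball, and there are none for large $\tau$. The degree of $\Phi$ on this ball is therefore zero.

Two zeros of $\Phi$ with the same set $\alpha(z)$ have the same positive part by (2.2), and hence coincide. So $\Phi$ has finitely many zeros.

Let $z$ be a zero with $J=\beta(z)\ne\emptyset$, and put $\chi=\sum_{j\in J}e_j$. Choose a closed ball about $z$ which contains no other zero and on which the nonzero components of $z$ keep their signs. Suppose that $\Phi(v)+\tau\chi=0$ for some $v$ in this ball and some $\tau>0$. Then

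$$
\begin{aligned}
&f_i(v^+)=f_i(z^+)=0 &&\text{if } z_i>0,\\
&v_i^+=z_i^+=0 &&\text{if } z_i<0,\\
&v_i^+-z_i^+\ge0,\quad f_i(v^+)-f_i(z^+)=v_i^--\tau<0 &&\text{if } z_i=0 .
\end{aligned}
$$

By (2.2) we get $v^+=z^+$, which contradicts the last line. Thus arbitrarily small perturbations of $\Phi$ have no zero in the ball, and $z$ has index zero.

Near $p^S$ we have $\Phi=f$. The Jacobian there is nonsingular, because (2.2) implies $\|f(y)-f(z)\|\ge\mu\|y-z\|$. So $p^S$ has index $\pm1$, and there must be another zero $z$ with nonzero index. It satisfies $\beta(z)=\emptyset$ and $U:=\alpha(z)\ne S$. Then $p^U=z^+$, and $f_i(p^U)=z_i<0$ for $i\notin U$. ∎

The next lemma extends a direct path from the face $U$ to the face $S$.

**Lemma 3.3.** *Let $U\subsetneq S$ be admissible sets satisfying (3.1), and let $d'$ be a direct vector for $f^U$, with path $u(s)$. For $\sigma>0$ put*

$$b=u(\sigma),\qquad c=-f^S(b).$$

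*For all sufficiently small $\sigma$ the following hold.*

(1) *$c>0$ and $c_U=\sigma d'$.*

(2) *If the path of $f^S$ satisfies*

$$y_i(r;c)>0\qquad(i\in S,\ 0\le r<1), \tag{3.2}$$

*then $c$ is a direct vector for $f^S$. If in addition $d'$ is simple and $|S\setminus U|=1$, then $c$ is simple.*

*Proof.* Since $u(0)=p^U$, all thresholds $s_j'$ of $d'$ are positive. Take $\sigma$ smaller than each of them. Then $b_j>0$ for $j\in U$, so $c_U=\sigma d'$. For $i\in S\setminus U$ we have $c_i\to-f_i(p^U)>0$ as $\sigma\to0$. We may therefore assume $c_i>\sigma\Lambda$ for these $i$. This proves (1).

Put $d=c/\sigma$. For $i\in S\setminus U$ and $s\ge\sigma$,

$$f_i(u(s))+sd_i=f_i(u(s))-f_i(u(\sigma))+(s-\sigma)d_i\ge(s-\sigma)(d_i-\Lambda).$$

As $d_U=d'$, it follows that $y(s;d)=u(s)$ for $s\ge\sigma$, and that $w_i(s;d)>0$ for $s>\sigma$ and $i\in S\setminus U$. For $s<\sigma$, all components of $y(s;d)=y(s/\sigma;c)$ in $S$ are positive by (3.2). Thus $d$ is direct, with threshold $\sigma$ on $S\setminus U$ and thresholds $s_j'>\sigma$ on $U$. This proves (2). ∎

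It remains to verify (3.2). Let $\xi$ be the least of the numbers $p^S_i$, where $S\subseteq\alpha(x^*)$ is admissible and $i\in S$. Then $\xi>0$. We put $\xi=\infty$ if $\alpha(x^*)=\emptyset$.

**Theorem 3.4.** *If $L\|f(0)\|^2<\mu^3\xi$, then $f$ has a direct vector and a direct cold start.*

*Proof.* By Lemma 3.1 it suffices to show that $f^S$ has a direct vector for every admissible $S\subseteq\alpha(x^*)$. We use induction on $|S|$. For $S\ne\emptyset$, take $U$ from Lemma 3.2, a direct vector $d'$ for $f^U$, and $b,c$ from Lemma 3.3. Write $p=p^S$. Both $p$ and $b$ satisfy the hypothesis of (2.4). Since they are nonnegative,

$$\|b-p\|^2\le\|b\|^2+\|p\|^2\le2\|f(0)\|^2/\mu^2 .$$

For $0\le r<1$ put $v=(1-r)p+rb$. Expanding $f^S(p)=0$ and $f^S(b)=-c$ about $v$, we obtain

$$\|f^S(v)+rc\|=\|f^S(v)-(1-r)f^S(p)-rf^S(b)\|\le\tfrac L2\,r(1-r)\|b-p\|^2 .$$

The point $v$ solves NCP($f^S-f^S(v)$). Hence (2.3) gives, for every $i\in S$,

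$$\|y(r;c)-v\|\le(1-r)\frac{L\|f(0)\|^2}{\mu^3}<(1-r)\xi\le v_i .$$

This proves (3.2), and Lemma 3.3 completes the induction. ∎

For an affine function $L=0$, so the hypothesis always holds. In particular, for every P-matrix $M$ and every $q$ there is a covering vector $d>0$ for which the solutions of the problems with data $(M,q+sd)$, $s\ge0$, have nested supports. A principal pivot transformation [3] extends the conclusion to all orthants.

**Theorem 3.5.** *Let $f(y)=My+q$, where $M$ is a P-matrix. Then every open orthant contains a direct starting point $x^0$. Its path is polygonal and has at most*

$$\#\{i\mid x_i^0x_i^*<0\}\le n$$

*breakpoints. For every $n$ there is such a problem for which every cold start gives at least $n$ breakpoints.*

*Proof.* Let $P$ be the set of components which are positive in the given orthant. Let $D$ be the diagonal matrix with entries $-1$ on $P$ and $1$ elsewhere. Then

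$$F(Dz)=Az^++Bz^-+q,$$

where the $i$th columns of $A$ and $B$ are $(A_i,B_i)=(M_i,e_i)$ for $i\notin P$, and $(A_i,B_i)=(-e_i,-M_i)$ for $i\in P$.

Replace the columns of $B$ indexed by a set $S$ by those of $A$. The resulting determinant is $(-1)^{|P|}\det M_{QQ}$, where $Q$ is the symmetric difference of $P$ and $S$, and an empty determinant equals 1. Hence $B$ is nonsingular, and

$$\det\,(B^{-1}A)_{SS}=\det M_{QQ}/\det M_{PP}>0 .$$

So $B^{-1}F(Dz)$ is the Minty map of an affine function with a P-matrix. By Theorem 3.4 it has a direct path $z(t)$ with $z(0)<0$. Then $x(t)=Dz(t)$ solves (2.1), starts in the given orthant, and is direct. It is affine between breakpoints, because $F$ is injective and affine on each orthant.

For the last assertion take

$$f_1(y)=y_1-1,\qquad f_i(y)=y_i-2y_{i-1}+1\quad(2\le i\le n).$$

The matrix is unit triangular, and $x^*=e$. For a cold start and $i\ge2$, equation (2.1) gives

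$$x_i(t)=2x_{i-1}^+(t)-t+(1-t)x_i^0<2x_{i-1}^+(t).$$

Thus $x_i(t)\ge0$ implies $x_j(t)>0$ for all $j<i$, and no two components vanish together. Each component vanishes somewhere in $(0,1)$, so there are at least $n$ breakpoints. ∎

In the following two cases no bound on $L$ is required.

**Theorem 3.6.** *Suppose that $f=\nabla\phi$ with $\phi$ strongly convex, or that $|\alpha(x^*)|\le2$. Then there is a direct cold start whose path has exactly $|\alpha(x^*)|$ breakpoints, with one vanishing component at each.*

*Proof.* By Lemma 3.1 it suffices to show by induction that $f^S$ has a simple direct vector for every admissible $S\subseteq\alpha(x^*)$. Let $S\neq\emptyset$. We work in $R^S$, with the paths of $f^S$.

For $i\in S$, let $\tau_i>0$ be the first $s$ at which $y(s;e_i)$ has a zero component. It exists by (2.6). Put $z^i=y(\tau_i;e_i)$. By continuity,

$$f^S(z^i)=-\tau_ie_i .$$

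We claim that, for some $i$, the $i$th component is the only zero component of $z^i$.

This is clear if $|S|=1$. If $S=\{1,2\}$ and the claim fails, then $z^1_2=z^2_1=0$. The two products in (2.2) for the points $z^1,z^2$ are then $-\tau_1z^1_1$ and $-\tau_2z^2_2$. Both are nonpositive, so $z^1=z^2$. This is impossible, since their images differ.

In the gradient case, let $p$ minimize $\phi$ over the boundary of $R^S_+$ in $R^S$, and choose $i$ with $p_i=0$. The point $z^i$ minimizes $\phi(y)+\tau_iy_i$ over $R_+^S$ and lies on the boundary. Hence

$$\phi(z^i)+\tau_iz^i_i\le\phi(p)\le\phi(z^i).$$

So $z^i_i=0$, and $z^i$ also minimizes $\phi$ over the boundary. If $z^i_j=0$ for some $j\ne i$, then $z^i+\varepsilon e_i$ lies on the boundary for all $\varepsilon>0$. This forces $f_i(z^i)\ge0$, whereas $f_i(z^i)=-\tau_i$. The claim is proved.

For this $i$, the set $U=S\setminus\{i\}$ is admissible, $p^U=z^i$, and (3.1) holds. Take a simple direct vector $d'$ for $f^U$, and define $b,c$ as in Lemma 3.3. As $\sigma\to0$ we have $c\to\tau_ie_i$. By (2.3), $y(r;c)\to y(r\tau_i;e_i)$ uniformly on $[0,1]$. Hence, for small $\sigma$, the components of $y(r;c)$ in $U$ are positive throughout $[0,1]$.

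Suppose that (3.2) fails. Let $r\in(0,1)$ be the first value for which $a=y(r;c)$ has $a_i=0$. Then $f^S(a)=-rc$, so

$$f^S(a)-f^S(b)=(1-r)c .$$

Since $a_i=b_i=0$, inequality (2.2) gives $\mu\|a-b\|\le(1-r)\|c_U\|$. Both points obey the bound (2.4). Let $\Lambda_0$ be a Lipschitz constant of $f$ on the nonnegative part of that ball. Then

$$c_i\le\frac{\Lambda_0\|a-b\|}{1-r}\le\frac{\Lambda_0}{\mu}\,\sigma\|d'\| .$$

This is false for small $\sigma$, because $c_i\to\tau_i>0$. Thus (3.2) holds, and Lemma 3.3 gives a simple direct vector. ∎

## 4. The Nonexistence of a Direct Path

We now show that the affine case and the gradient case cannot be combined, and that the number two in Theorem 3.6 cannot be increased.

Indices are taken modulo 3. Define a skew-symmetric matrix $K$ and a piecewise affine function $g$ on $R^3_+$ by

$$(Ky)_j=3(y_{j+1}-y_{j-1}),\qquad g(y)=y+Ky-e-(1-24y_3)^+e_3 .$$

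The cyclic pattern is suggested by the cycling examples of order three for principal pivoting; see [13]. The function $g$ is Lipschitz and strongly monotone with modulus 1, and $g(e)=0$. Denote its paths by $\bar y(s;d)$ and $\bar w(s;d)$. They are piecewise affine in $s$, since the Minty map of $g$ is a piecewise affine bijection.

**Lemma 4.1.** *For every nonzero $d\ge0$ there are an index $i$ and an interval $[s',s'']\subset[0,\infty)$ such that $\bar w_i(s;d)>0$ on this interval and $\|\bar y(s';d)\|\ne\|\bar y(s'';d)\|$.*

*Proof.* We suppress $d$. Let $p$ be the final value in (2.6), and let $\bar s$ be the first $s$ with $\bar y(s)=p$. Since $p$ has a zero component and $\bar y(0)=e$, we have $\bar s>0$.

The map $\bar y$ is injective on $[0,\bar s)$. Indeed, if $\bar y(s)=\bar y(\tilde s)$ with $s<\tilde s$, then $\bar w(\tilde s)=\bar w(s)+(\tilde s-s)d$ is positive on the support of $d$. So $\bar y(s)$ vanishes there and solves the problem defining $p$, whence $s\ge\bar s$.

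Suppose that $\bar w_i(s)>0$ for some $i$ and some $s<\bar s$. On a small interval to the right of $s$, the function $\bar w_i$ is positive and $\bar y$ is affine and nonconstant. Then $\|\bar y\|^2$ is a nonconstant quadratic there, and the lemma follows.

It remains to exclude the possibility that

$$g(\bar y(s))=-sd\qquad(0\le s\le\bar s). \tag{4.1}$$

In that case $g(p)\le0$, and $g_j(p)=0$ whenever $p_j>0$. If $p\ne0$, choose $j$ with $p_j>0=p_{j+1}$. The equation $g_j(p)=0$ gives $p_j\ge1$. Since $p_{j-2}=p_{j+1}=0$, we get $g_{j-1}(p)\ge3p_j-2>0$, a contradiction.

Hence $p=0$ and $\bar sd=-g(0)=(1,1,2)^{\mathsf T}$. Take $s<\bar s$ so close to $\bar s$ that $\bar y_3(s)<1/24$. By (4.1), the vector $z=\bar y(s)/(1-s/\bar s)\ge0$ satisfies

$$
\begin{aligned}
z_1+3z_2-3z_3&=1,\\
-3z_1+z_2+3z_3&=1,\\
3z_1-3z_2+25z_3&=2 .
\end{aligned}
$$

Their sum is $z_1+z_2+25z_3=4$, so $z_3\le4/25$. The first two equations give $12z_3=2+10z_1$, so $z_3\ge1/6$. This contradiction excludes (4.1). ∎

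Thus every path of $g$ moves for a while along a face with positive slack. We modify $g$ in a thin layer next to the faces so that this movement produces many sign changes.

**Theorem 4.2.** *Let $n\ge3$ and $m\ge1$. There is a function $f$ on $R^n_+$ with the following properties.*

(1) *It is the sum of a skew-symmetric linear map and the gradient of a strongly convex $C^\infty$ function with bounded second and third derivatives. In particular, $f$ is strongly monotone and $\nabla f$ is Lipschitz.*

(2) *For every cold start, some component of the path $x(t)$ changes sign at least $m$ times.*

*Proof.* It suffices to treat $n=3$, since further components $f_j(y)=y_j$ do not affect the first three components of the path.

Put $\Delta=\{d\ge0\mid e^{\mathsf T}d=1\}$ and $\ell(y)=(1+\|y\|^2)^{1/2}$. The conclusion of Lemma 4.1 persists, with the same index and interval, under small changes of $d$. By compactness there is $\kappa\in(0,1)$ such that each $d\in\Delta$ has an index $i$ and an interval with

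$$\kappa\le\bar w_i(s;d)\le1/\kappa\quad(s'\le s\le s''),\qquad|\ell(\bar y(s';d))-\ell(\bar y(s'';d))|\ge\kappa . \tag{4.2}$$

Let $\rho$ be a smooth function on $R$ with period $\kappa/(m+2)$, minimum $\kappa/2$ and maximum $2/\kappa$. Put $h=\rho\circ\ell$. Then $h$ and each of its derivatives are bounded. By (4.2) and the intermediate value theorem, $[s',s'']$ contains points $r_0<r_1<\dots<r_m$ at which $h(\bar y(r_k;d))$ alternates between $\kappa/2$ and $2/\kappa$.

For $\delta\in(0,1)$ define $E_j(y)=\exp(-y_j/\delta)$, and let $\psi$ be a primitive of

$$\psi'(\tau)=-\delta\log\bigl(1+\exp((1-24\tau)/\delta)\bigr).$$

Then $\psi$ is convex and $|\psi'(\tau)+(1-24\tau)^+|\le\delta$. Set

$$\phi(y)=\tfrac12\|y\|^2-e^{\mathsf T}y+\psi(y_3)+\delta h(y)\sum_{j=1}^3E_j(y),\qquad f(y)=\nabla\phi(y)+Ky .$$

For fixed $\delta$, the second and third derivatives of $\phi$ are bounded on $R^3_+$. In what follows, the constants in $O(\cdot)$ depend only on $g$ and $h$. We have

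$$f(y)=g(y)-h(y)E(y)+O(\delta),\qquad y\in R^3_+ . \tag{4.3}$$

The second derivative of $\delta hE_j$ in a direction $v$ is

$$E_j\Bigl(\frac{hv_j^2}{\delta}-2v_j\nabla h^{\mathsf T}v+\delta\,v^{\mathsf T}\nabla^2h\,v\Bigr)\ge\delta E_j\Bigl(v^{\mathsf T}\nabla^2h\,v-\frac{(\nabla h^{\mathsf T}v)^2}{h}\Bigr)\ge-O(\delta)\|v\|^2 .$$

Hence $\phi$ is strongly convex on $R^3_+$ for small $\delta$. This proves (1).

Let $y,w$ and $\bar y,\bar w$ be the values of the paths of $f$ and $g$ at the same $(s,d)$. Complementarity gives $(y-\bar y)^{\mathsf T}(w-\bar w)\le0$. Also $\bar y\ge0$ and $y_jE_j(y)\le\delta$. By (4.3),

$$
\begin{aligned}
\|y-\bar y\|^2&\le(y-\bar y)^{\mathsf T}(g(y)-g(\bar y))\\
&=(y-\bar y)^{\mathsf T}\bigl(w-\bar w+h(y)E(y)+O(\delta)\bigr)\\
&\le6\delta/\kappa+O(\delta)\|y-\bar y\| .
\end{aligned}
$$

Thus $\|y-\bar y\|=O(\sqrt\delta)$, uniformly in $s$ and $d$. Since $g$ and $h$ are Lipschitz, (4.3) yields

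$$w_i=\bar w_i-h(\bar y)E_i(y)+O(\sqrt\delta). \tag{4.4}$$

Fix $\delta$ so small that (1) holds, the error in (4.4) is less than $\kappa/4$ in absolute value, and $f(0)<0$. The last condition can be met by (4.3), since $g(0)<0$.

Let $d\in\Delta$, and take $i$ and $r_0,\dots,r_m$ as above. At a point $r_k$ where $h(\bar y)=\kappa/2$, relations (4.2) and (4.4) give $w_i>0$. At a point where $h(\bar y)=2/\kappa$ we must have $y_i>0$. Otherwise $E_i(y)=1$, and then

$$w_i\le1/\kappa-2/\kappa+\kappa/4<0,$$

which is impossible. Therefore $y_i-w_i$ has alternating signs at $r_0,\dots,r_m$. After rescaling $s$, it follows that for every $d>0$ some component of $y(s;d)-w(s;d)$ changes sign at least $m$ times.

Finally, let $x^0<0$ and $d=-F(x^0)=-f(0)-x^0>0$. For $s\ge1$ we have $f(0)+sd\ge-x^0>0$, so $y(s;d)=0$ and $w(s;d)>0$. All the sign changes therefore occur for $s\in(0,1)$, and (2) follows from (2.5). ∎
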